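# Tight Hardness of Minimizing Discrepancy without the PCP Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The discrepancy of a system of $M$ sets on $N$ elements is the smallest $D$ for which some $\{-1,+1\}$ coloring of the elements gives every set a sum in $[-D,D]$. Charikar, Newman and Nikolov proved that, for $M=O(N)$, it is NP-hard to tell discrepancy zero from discrepancy $\Omega(\sqrt N)$ [CNN11]. Their proof amplifies a gap supplied by the PCP theorem.

We give a short, self-contained proof that needs no initial gap. It is a deterministic polynomial-time reduction from the exact problem of two-coloring a 3-uniform hypergraph. It produces at most $3N$ sets, whose discrepancy is either zero or more than $\sqrt N/100$. The only tools are Parseval's identity and elementary facts about polynomials over a finite field.

## 1 Introduction

Let $S_1,\dots,S_M$ be subsets of a set of $N$ elements. A coloring $\chi$ gives each element a value in $\{-1,+1\}$, and we write $\chi(S)=\sum_{i\in S}\chi(i)$. The *discrepancy* of the system is $\min_\chi\max_j|\chi(S_j)|$.

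When $M=O(N)$, Spencer [Spe85] proved that the discrepancy is $O(\sqrt N)$, and Bansal [Ban10] showed how to find such a coloring efficiently. Charikar, Newman and Nikolov [CNN11] then showed that finding an asymptotically better coloring is NP-hard, even when a perfect one exists. We reprove their main theorem, with explicit constants.

**Theorem 1 (Main Theorem)** *Given $M\le 3N$ sets on $N$ elements, it is NP-hard to decide whether the discrepancy is zero or greater than $\sqrt N/100$, under the promise that one of the two holds.*

The proof in [CNN11] starts from Guruswami's inapproximability theorem for 2-2 set splitting [Gur03], in a bounded-occurrence form, and composes it with Hadamard set systems. The recent monograph of Bansal and Nikolov takes the same route [BN26, Theorem 7.1]. The composition is short. Most of the difficulty lies in the starting point, which rests on the PCP theorem [AS98, ALMSS98], and even the simplified proofs of that theorem [Din07, ABSSW26] are substantial. We know of no earlier proof of Theorem 1 that avoids it.

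Our simplification is to remove this starting point altogether. The PCP theorem, the set splitting gap and the bound on occurrences are all replaced by Section 4, which consists of two one-paragraph lemmas and an averaging argument. There is no low-degree test, expander or proof composition. This is possible because a PCP verifier must notice a false proof by checking a *random* constraint, whereas a coloring of low discrepancy must respect *every* set. The price is that the size of our reduction is a polynomial of large degree. We also recover the mean-square form of the theorem (Section 5), but we do not treat the results of [CNN11] on bounded shatter functions.

Several ingredients come from earlier work. The use of Hadamard set systems to reach $\sqrt N$ is from [CNN11]. Decoding a polynomial along a random line goes back to Beaver and Feigenbaum [BF90], and derivatives are used for this purpose in [WY07, KSY14]. Lemma 2 adapts a device used by Ghasemi, Kopparty and Sudan [GKS24]: in characteristic $p$, derivatives at $\alpha$ give the remainder modulo $(X-\alpha)^p=X^p-\alpha^p$. The code in Lemma 3 is the standard concatenation of Reed–Solomon and Hadamard codes (see [AGHP92]). Describing a code by local linear inequalities is the idea behind LP decoding [FWK05]. Gaps similar to that of Theorem 2 below are known through PCPs, for example from [BRS15]. In a spirit close to ours, Bhattiprolu, Guruswami and Ren [BGR25] give PCP-free hardness proofs for the nearest codeword and minimum distance problems.

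## 2 Preliminaries

All expectations are uniform averages over finite sets. A *literal* is a real variable $u$ or its negative $-u$. An *inequality system* is a list of inequalities

$$|\ell_1+\dots+\ell_k|\le b, \tag{1}$$

where the $\ell_i$ are literals, repetitions are allowed, and $1\le b\le k$ are integers that may depend on the inequality. Some of the variables are *marked*, and we require their number to be a power of two. The *value* of a real solution is the average of $|u|$ over the marked variables $u$.

We derive Theorem 1 from the following statement.

**Theorem 2** *For an inequality system, it is NP-hard to decide which of the following promised cases holds:* **(1)** *there is a solution with all variables in $\{-1,+1\}$;* **(2)** *every real solution has value less than $0.999$.*

### 2.1 Overview

In Section 3 we represent a variable by the mean color of a large block of elements. An error of $\sqrt N$ barely moves such a mean, so unions of blocks enforce all the inequalities almost exactly. A Hadamard set system forces the blocks of the marked variables to be nearly monochromatic on average. A coloring of low discrepancy therefore gives a solution of value close to 1.

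In Section 4 we prove Theorem 2. To round a real solution, we need *every* original variable to be far from zero, while the value controls only an *average*. We therefore let the marked variables be the bits of an error-correcting encoding of the original ones. Each original bit can be decoded in three local steps. A step involves only $O(\log n)$ bits, so we can afford one inequality for each sign pattern of those bits. These inequalities ensure that $1-|u|$ grows by a factor of at most 8 per step.

### 2.2 3-Set-Splitting

An instance of 3-Set-Splitting consists of $n$ vertices and a list of triples of vertices, called *clauses*. It is *splittable* if the vertices can be given signs so that each clause contains both signs. This is two-colorability of 3-uniform hypergraphs, and deciding it is NP-complete [Lov73]. We use no other hardness result.

## 3 Set Systems from Inequalities

Theorem 1 is immediate from Theorem 2 and the next lemma.

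**Lemma 1** *From an inequality system one can construct, in polynomial time, $M\le3N$ sets on $N$ elements with the following properties. If the inequalities have a $\{-1,+1\}$ solution, then the discrepancy is zero. If the discrepancy is at most $\sqrt N/100$, then the inequalities have a real solution of value at least $0.999$.*

**Proof:** Put $\eta=10^{-4}$. The elements are partitioned into *cells* of equal size. Each cell is either blank or labeled by a literal.

- For each literal, create one *reference cell* with that label.
- For each inequality (1), create $k$ new cells labeled $\ell_1,\dots,\ell_k$ and $b$ new blank cells.
- Let $W$ be the number of cells so far, rounded up to a power of two. For each marked variable $u$, create $W$ *test cells* labeled $u$ and $W$ test cells labeled $-u$.

Let $C$ be the total number of cells. Each cell has $L$ elements, where $L$ is $C^3/\eta$ rounded up to a power of two. Thus $N=CL$, and the test cells together contain $K\ge2N/3$ elements. The number of test cells is a power of two, so we may index these $K$ elements by all pairs $(x,y)$ of binary strings of suitable lengths. Here $x$ names the cell and $y$ the position within it.

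The sets are:

(I) for each inequality, the union of its $k+b$ cells;

(II) the union of any two cells with opposite labels;

(III) for all strings $\xi$ and $\zeta\ne0$, the two sets of pairs $(x,y)$ on which $(-1)^{\xi\cdot x+\zeta\cdot y}$ equals $+1$ and $-1$, respectively.

Their number is at most $C^2+2K\le3N$.

Suppose there is a $\{-1,+1\}$ solution. Color each labeled cell with the value of its label. If the literals of an inequality sum to $t\in[-b,b]$, color $(b-t)L/2$ of its blank elements $+1$ and the others $-1$. Then all sets of types (I) and (II) sum to zero. A set of type (III) contains half of each test cell, and the test cells cancel in pairs, so it also sums to zero.

Conversely, suppose that $|\chi(S)|\le\sqrt N/100=\sqrt{\eta N}$ for every set $S$. By the choice of $L$,

$$|\chi(S)|/L\le\eta/C\qquad\text{for all $S$ of types (I) and (II).} \tag{2}$$

Let $\hat\chi(\xi,\zeta)=\mathbb E_{x,y}\,\chi(x,y)(-1)^{\xi\cdot x+\zeta\cdot y}$. The sets of type (III) give $|\hat\chi(\xi,\zeta)|\le2\sqrt{\eta N}/K$ for $\zeta\neq0$, so

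$$\sum_{\xi}\sum_{\zeta\ne0}\hat\chi(\xi,\zeta)^2\le4\eta N/K\le6\eta. \tag{3}$$

Assign to each variable $u$ the mean color of the reference cell labeled $u$. Applying (2) to at most two sets of type (II) shows that the mean of any labeled cell is within $2\eta/C$ of the value of its label. Blank cells have means in $[-1,1]$, and $k<C$. Hence the sets of type (I) give

$$|\ell_1+\dots+\ell_k|\le b+(2k+1)\eta/C\le(1+2\eta)b.$$

Dividing the assignment by $1+2\eta$ therefore yields a solution.

To bound its value, let $\mu(x)\in[-1,1]$ be the mean of test cell $x$. The Fourier coefficients of $\mu$ are the numbers $\hat\chi(\xi,0)$. Parseval's identity for $\mu$ and for $\chi$, together with (3), gives

$$\mathbb E_x|\mu(x)|\ \ge\ \mathbb E_x\,\mu(x)^2\ =\ \sum_\xi\hat\chi(\xi,0)^2\ \ge\ 1-6\eta.$$

All marked variables have the same number of test cells. So the value is at least $(1-8\eta)/(1+2\eta)\ge1-10\eta=0.999$. □

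## 4 Proof of Theorem 2

### 4.1 Preliminaries

Let $\mathbb F$ be a field of size $q\ge4$, where $q$ is a power of two, and let $\mathbb F^*=\mathbb F\setminus\{0\}$. Polynomials are formal, and degree means total degree. For $P\in\mathbb F[Z_1,\dots,Z_m]$ and $p\in\mathbb F^m$, expand $P$ in monomials in the coordinates of $Z-p$ and keep the terms of degree less than $s$. We call the result the *Taylor polynomial* $T_{p,s}P$.

The first lemma encodes $P(z)$ by Taylor polynomials centered on a line through $z$. For $s=1$ it is the usual restriction of $P$ to that line.

**Lemma 2** *Let $s\geq 1$ be a power of two, let $\deg P<sq/2$, and let $z,w\in\mathbb F^m$. There is a univariate polynomial $R$ over $\mathbb F$ of degree less than $q/2$ such that*

$$R(0)=P(z)\qquad\text{and}\qquad R(\alpha^s)=(T_{z+\alpha w,\,s}P)(z)\quad\text{for all }\alpha\in\mathbb F.$$

**Proof:** Write $f(X)=P(z+Xw)=\sum_jf_jX^j$ and take $R(Y)=\sum_jf_{js}Y^j$. Then $\deg R<q/2$ and $R(0)=P(z)$. Let $p=z+\alpha w$. The substitution $Z=z+Xw$ turns $Z-p$ into $(X-\alpha)w$. Hence $(T_{p,s}P)(z+Xw)$ is the remainder of $f$ modulo $(X-\alpha)^s$. In characteristic two, $(X-\alpha)^s=X^s-\alpha^s$, so this remainder is obtained by replacing $X^s$ with $\alpha^s$ throughout $f$. Its value at $X=0$ is $\sum_jf_{js}\alpha^{js}=R(\alpha^s)$. □

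The second lemma expresses the decoding of a bit of $R(0)$ as an inequality. Fix a homomorphism $\psi:(\mathbb F,+)\to\{-1,+1\}$ with $\psi(1)=-1$. From now on $\alpha$ ranges over $\mathbb F^*$ and $\beta$ over $\mathbb F$. Note that $\mathbb E_\beta\,\psi(\beta a)=0$ for $a\ne0$.

**Lemma 3** *For each $\sigma:\mathbb F^*\times\mathbb F\to\{-1,+1\}$ and $\gamma\in\mathbb F$ there is a sign $e=e(\sigma,\gamma)$ such that every $R\in\mathbb F[Y]$ of degree less than $q/2$ satisfies*

$$\Bigl|\,\mathbb E_{\alpha,\beta}\,\sigma(\alpha,\beta)\,\psi(\beta R(\alpha))-\tfrac e8\,\psi(\gamma R(0))\Bigr|\le\tfrac78.$$

**Proof:** Let $v_R(\alpha,\beta)=\psi(\gamma R(0))\,\psi(\beta R(\alpha))$. If $R\ne R'$, then

$$|\mathbb E\,v_Rv_{R'}|=\Pr_\alpha[R(\alpha)=R'(\alpha)]\le\frac{q/2-1}{q-1}<\frac12.$$

The inequality $\sigma v_R-\sigma v_{R'}\le1-v_Rv_{R'}$ holds pointwise, so any two of the numbers $\mathbb E\,\sigma v_R\in[-1,1]$ differ by at most $3/2$. They therefore all lie in $[-3/4,1]$, or all lie in $[-1,3/4]$. In other words, there is a sign $e$ with $|\mathbb E\,\sigma v_R-e/8|\le7/8$ for all $R$. Multiply the expression inside the absolute value by $\psi(\gamma R(0))$. □

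### 4.2 The Reduction

Take an instance of 3-Set-Splitting on $n$ vertices. Let $q\ge4$ be the least power of two with $q^{q^2/8}\ge n$. Put $m=q^2/8$ and identify the vertices with distinct points of $\mathbb F^m$. Put $s_i=(q/2)^{3-i}$ for $i=0,1,2,3$.

**Variables.** There is a variable $u(\pi,z,\gamma)$ for each sequence $\pi$ of at most three points of $\mathbb F^m$, each $z\in\mathbb F^m$ and each $\gamma\in\mathbb F$. When $\pi$ has length three, we identify the variables that differ only in $z$. The resulting $q^{3m+1}$ variables with $\pi$ of length three are the marked ones.

**Inequalities.** For each clause $\{z_1,z_2,z_3\}$ we require

$$|u(\emptyset,z_1,1)+u(\emptyset,z_2,1)+u(\emptyset,z_3,1)|\le1. \tag{4}$$

For each $\pi$ of length $i\le2$, all $z,w\in\mathbb F^m$, and all $\sigma,\gamma$ as in Lemma 3, we put $s=s_{i+1}$ and require

$$\Bigl|\,\mathbb E_{\alpha,\beta}\,\sigma(\alpha^s,\beta)\,u\bigl((\pi,z+\alpha w),z,\beta\bigr)-\tfrac{e(\sigma,\gamma)}8\,u(\pi,z,\gamma)\Bigr|\le\tfrac78. \tag{5}$$

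Here $(\pi,p)$ denotes $\pi$ with $p$ appended. Multiplying (5) by $8q(q-1)$ puts it in the form (1). Note that $\alpha\mapsto\alpha^s$ permutes $\mathbb F^*$, since $s$ is a power of two.

**Size.** If $q=4$, then $q^m=16$. Otherwise the minimality of $q$ gives $(q/2)^{m/4}<n$, so $q^m\le(q/2)^{2m}<n^8$. There are at most $2^{q^2}\le q^{4m}$ functions $\sigma$. Each sign $e(\sigma,\gamma)$ can be found by trying all $q^{q/2}\le q^m$ polynomials $R$. The system is therefore constructed in time $q^{O(m)}$, which is polynomial in $n$.

**A splittable instance gives a $\{-1,+1\}$ solution.** Fix signs that split all clauses. By interpolation there is a polynomial $P_\emptyset$, of degree at most $q-1$ in each variable, that equals $0$ at the positive vertices and $1$ at the negative ones. Its degree is at most $m(q-1)<s_0$. For $\pi$ of length $i\le2$, define recursively $P_{(\pi,p)}=T_{p,s_{i+1}}P_\pi$. Then $\deg P_\pi<s_i$ whenever $\pi$ has length $i$. Set

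$$u(\pi,z,\gamma)=\psi(\gamma P_\pi(z)).$$

Since $s_3=1$, the polynomial $P_\pi$ is constant when $\pi$ has length three, so the marked variables are well defined. For a vertex $z$, the variable $u(\emptyset,z,1)$ is the sign of $z$, so (4) holds. Finally, (5) is the inequality of Lemma 3 for the polynomial $R$ that Lemma 2 provides for $P_\pi$, $s$, $z$ and $w$.

**A solution of value at least $0.999$ gives a splitting.** Given such a solution, write $d(\pi,z,\gamma)=1-|u(\pi,z,\gamma)|$. Fix $\pi$ of length at most two, and fix $z,w,\gamma$. Choose $\sigma$ so that every term of the average in (5) is nonnegative. Then

$$\mathbb E_{\alpha,\beta}\,\bigl|u\bigl((\pi,z+\alpha w),z,\beta\bigr)\bigr|\le\tfrac78+\tfrac18\,|u(\pi,z,\gamma)|.$$

Now average over $w$. For each $\alpha\neq0$ the point $p=z+\alpha w$ is uniform in $\mathbb F^m$, so

$$d(\pi,z,\gamma)\le8\;\mathbb E_{p,\beta}\,d\bigl((\pi,p),z,\beta\bigr). \tag{6}$$

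Apply (6) three times, starting from $(\emptyset,z,1)$. Whatever $z$ is, we arrive at the uniform average over all marked variables. Thus

$$d(\emptyset,z,1)\le8^3\,(1-0.999)<\tfrac23.$$

So $|u(\emptyset,z,1)|>1/3$ for every vertex $z$. Three such numbers of the same sign would violate (4), and hence their signs split every clause. This proves Theorem 2, and with it Theorem 1. □

## 5 Mean-Square Discrepancy

The same construction gives the stronger $\ell_2$ statement [CNN11, Theorem 2].

**Theorem 3** *For a 0-1 matrix $A$ with $N$ columns and at most $3N$ rows, not necessarily distinct, it is NP-hard to decide which of the following promised cases holds:* **(1)** *$A\chi=0$ for some coloring $\chi$;* **(2)** *$\|A\chi\|_2^2>10^{-4}N^2$ for every coloring $\chi$.*

**Proof:** In Lemma 1, take $L$ to be $2C^5/\eta$ rounded up to a power of two. Let $A$ be the incidence matrix in which each set of type (I) or (II) is listed $\lfloor L/C\rfloor$ times and each set of type (III) once. It has at most $CL+2K\le3N$ rows, and a $\{-1,+1\}$ solution still gives $A\chi=0$.

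Suppose that $\|A\chi\|_2^2\le\eta N^2$. Each set of type (I) or (II) then has $\chi(S)^2\le2\eta C^3L\le(\eta L/C)^2$, which is (2). By the inequality $(a-a')^2\le2a^2+2a'^2$, the sum in (3) is at most $2\eta N^2/K^2\le6\eta$. These two bounds are all that the proof of Lemma 1 uses to find a solution of value at least $0.999$, so Theorem 2 applies as before. □
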